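# Efficient Estimation of Splicing Points in Loss Distributions down to the Smallest Locatable Jump

Claude

*Autonomous unpublished manuscript*

**Abstract**

We model a splicing point as the only jump of an otherwise unknown loss density inside a given interval, and estimate it from $n$ independent observations. Suppose that the density stays away from zero on both sides of the jump. Our estimator then has the limit law of the Pitman estimator in the model where only the location is unknown, and it attains the local asymptotic minimax bound of that model, in two settings. In the first, the jump has a fixed size and the density is merely continuous elsewhere; the rate is $n$, and all moments converge. In the second, the continuous component has Hölder smoothness $\beta$, the loss is truncated, and the jump may shrink as long as it exceeds $(1+\epsilon)d_n^*$. We determine the boundary $d_n^*\asymp(\ln n/n)^{\beta/(2\beta+1)}$ with its exact constant: at $(1-\epsilon)d_n^*$, no estimator is uniformly consistent. The estimator needs an upper bound on $\beta$, but not $\beta$, the Hölder constant or the jump size.

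**Keywords:** adaptive estimation; loss distribution; optimal recovery; Pitman estimator; splicing point.

**JEL Classification Codes:** C13; C14; G22.

**MSC Codes:** 62G07; 62G20; 62C20; 62P05.

## 1 Introduction

Spliced models describe ordinary and large insurance claims by different distributions, and the point at which one gives way to the other must be inferred from the data (Scarrott and MacDonald, 2012; Reynkens et al., 2017). Funke and Hirukawa (2025a) treat this point as a jump of the density. With small jumps in sparse tails in mind, Funke and Hirukawa (2025b), henceforth FH, transform the losses to the unit interval and maximize a difference of two beta kernel estimates. Their main result, Theorem 2, gives asymptotic normality at the rate $\sqrt{n/b^{1/2}}$, where $b$ is the smoothing parameter. It assumes a fixed jump and a Lipschitz third derivative, and its best rate is $n^{1-\epsilon}$.

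The rate $n$ is already known for a fixed jump. In parametric models it goes back to Chernoff and Rubin (1956), and Ibragimov and Has'minskii (1981) show that Bayes estimators of the type introduced by Pitman (1939) are efficient. Dachian (2010) connects the Poisson and Brownian limits that arise. Dachian and Yang (2015) let the jump vanish in a Poisson intensity that is known up to the change point. Unknown densities are studied by Chu and Cheng (1996), Couallier (1999), Huh (2002) and Gayraud (2002), who obtains the minimax rate. For regression, see Müller and Song (1997), Spokoiny (1998) and Gijbels et al. (1999). Sharp conditions on the size of a change are available for known or piecewise constant backgrounds (Rivera and Walther, 2013; Verzelen et al., 2023).

We go beyond the rate and ask two questions. What is the smallest attainable error, including its constant? And how small can the jump be before an unknown smooth background hides it? We answer both with a single new estimator, for a splicing point in the interior of the search interval.

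1. Under the conditions of FH, the estimator converges at the rate $n$ to the centered Pitman limit, together with all moments. If both one-sided limits of the density are positive, continuity away from the jump is enough, and the limiting risk cannot be improved even when the rest of the density is known.
2. Suppose that the one-sided limits stay away from zero and the continuous component is Hölder of order $\beta$. Then the limit law, efficiency under truncated loss, and asymptotically exact confidence intervals persist down to any fixed multiple larger than one of the boundary $d_n^*$ in (7). At any smaller multiple than one, uniform consistency is impossible.
3. The boundary is reached with its exact constant for every $\beta\in(0,q]$ and every Hölder constant at once, where $q$ is any integer chosen in advance.

To our knowledge, the exact boundary, adaptation to it, and efficiency down to it are new. Several ingredients are borrowed. The multiscale calibration follows Dümbgen and Spokoiny (2001). The link between exact constants and optimal recovery is due to Donoho (1994); see also Lepski and Tsybakov (2000). Local refinement of a pilot estimate appears in the regression papers cited above. Yu (2015) uses a posterior with estimated nuisance components in threshold regression, and Grønneberg et al. (2026) show the advantage of Bayes estimators for step functions. The main new device is the selection rule of Section 2: if the data signal a jump at two different places, the scale at which this happens reveals the smoothness needed to decide between them.

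Section 2 defines the estimator, Section 3 states its properties, and Section 4 concludes. All proofs are in the Appendix.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays away from zero and infinity. For $\beta>0$, put $m=\lceil\beta\rceil-1$, $\alpha=\beta-m$ and
$$[g]_\beta=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^\alpha}.$$
A function on an interval extends to $\mathbb R$ with the same seminorm, by continuing $g^{(m)}$ as a constant on each side. A *kernel of order $j$* is a compactly supported $K\in L^2(\mathbb R)$ that is orthogonal to all polynomials of degree less than $j$. Finally, $\|\cdot\|$ is the $L^2$ norm, and
$$H(x)=\mathbf 1\{x<0\},\qquad D(K)=\int KH,\qquad B_\beta(K)=\sup\Big\{\Big|\int K\gamma\Big|:[\gamma]_\beta\le1\Big\}.$$

## 2 Construction of the Splicing Point Estimator

Let $X_1,\dots,X_n$ be losses whose density $f_X$ jumps at $t_0\in I_0=[\underline t,\bar t]$. Let $T$ be a strictly increasing transformation that maps $I_0$ onto $[0,1]$ and has a continuous positive derivative there. Every transformation of FH has this form after an affine rescaling. The density of $Y_i=T(X_i)$ on $[0,1]$ is modelled as
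$$f(y)=g(y)+d\,\mathbf 1\{y<t\},\qquad t=T(t_0),\tag{1}$$
with $g$ continuous. The law outside $[0,1]$ is unrestricted. Put
$$f_\pm=f(t^\pm),\qquad \bar f=\frac{f_-+f_+}2,\qquad \rho=\ln\frac{f_-}{f_+},\qquad r=r_n=\frac1{n(\sqrt{f_-}-\sqrt{f_+})^2}.\tag{2}$$

Fix an integer $q\ge1$, and set $J=\lceil\ln\ln n\rceil$ and $M=(\ln n)^{1/4}$. Ties below are broken by a fixed rule. If some step is undefined, the estimate is set to $1/2$.

**Step 1: a pilot location.** Enumerate the nonzero step functions on $[-1,1]$ with rational knots and values, and normalize each to have $\|K\|=1$. Let $\mathcal K_n$ consist of those among the first $J$ that are bounded by $J$.

A *triple* $\tau=(K,h,y)$ consists of $K\in\mathcal K_n$, a scale $h=e^{-j/J}\in[n^{-1},n^{-1/(2q+2)}]$ with $j$ an integer, and a center $y\in(h/J)\mathbb Z$ whose *window* $[y-h,y+h]$ lies in $[0,1]$. Define
$$S_\tau=\frac1{nh}\sum_{i=1}^nK\Big(\frac{Y_i-y}h\Big),\qquad V_\tau=\frac1{nh}\sum_{i=1}^nK^2\Big(\frac{Y_i-y}h\Big),$$
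$$c_\tau=\Big(\sqrt{V_\tau}+\frac1J\Big)\sqrt{\frac{2x_h}{nh}}+\frac{\ln^2n}{nh},\qquad x_h=\ln\frac1h+\sqrt{\ln n}.$$
Call $\tau$ an *alarm* if $K$ has order $q$ and $|S_\tau|>c_\tau$. Let $\hat h$ be the smallest scale of an alarm, and put
$$\hat\beta=\frac12\Big\{\frac{\ln n}{\ln(1/\hat h)}-1\Big\}-\frac1{\sqrt{\ln n}}.\tag{3}$$

There is a *conflict* if two alarms with scales at most $M\hat h$ have disjoint windows. If there is no conflict, or if $\hat\beta\le0$, let $\tilde t$ be the center of an alarm of scale $\hat h$. Otherwise, let $\tilde t$ be the center of a triple maximizing
$$\frac{|S_\tau|-c_\tau}{(h/\hat h)^{\hat\beta}\{B_{\hat\beta}(K)+1/J\}}\tag{4}$$
over all triples with $K$ of order $\lceil\hat\beta\rceil$ and $\hat h/M\le h\le M\hat h$. The idea of (4) is to select the place where a density without a jump would need the largest Hölder constant.

**Step 2: the local background.** Let $w=\hat h/M$, let $C_i=[iw,(i+1)w)$, and let $\hat a_i=\#\{j:Y_j\in C_i\}/(nw)$. Among the indices with $|iw-\tilde t|\le4M\hat h$, let $\hat\imath$ maximize
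$$\Big|\sum_{j=0}^q(-1)^j\binom qj\hat a_{i+j}\Big|.\tag{5}$$
Let $\hat g$ be the polynomial of degree less than $q$ whose average over $C_i$ is $\hat a_i$ for $i=\hat\imath+q+1,\dots,\hat\imath+2q$. Put
$$\hat d=\hat a_{\hat\imath-1}-\frac1w\int_{C_{\hat\imath-1}}\hat g,\qquad \mathcal W=\bigcup_{i=\hat\imath-1}^{\hat\imath+q+1}C_i,\qquad y_0=\hat\imath w.$$

**Step 3: averaging a local likelihood.** Let
$$\hat f_+=\max\{\hat g(y_0),1/J\},\qquad \hat f_-=\max\{\hat g(y_0)+\hat d,1/J\},\qquad \hat\rho=\ln(\hat f_-/\hat f_+).$$
With $N(s)=\#\{i:Y_i\le s\}$, define
$$\hat\ell(s)=\hat\rho\Big[N(s)-n\int_{y_0}^s\{\hat g(y)-\hat g(y_0)\}\,\mathrm dy\Big]-n\hat d s.\tag{6}$$
Let $\hat\pi$ be the probability density on $\mathcal W$ proportional to $e^{\hat\ell}$. Our estimator $\hat t$ is the mean of $\hat\pi$, truncated to $[0,1]$. In the original scale it is $\hat t_P=T^{-1}(\hat t)$. For $a\in(0,1)$, let $\hat I_a$ be the interval between the $a/2$ and $1-a/2$ quantiles of $\hat\pi$.

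## 3 Large-Sample Properties of the Estimator

### 3.1 Regularity Conditions

The boundary depends on the squared distance from a unit step to the Hölder ball on the real line,
$$A_\beta=\inf\{\|H-\gamma\|^2:[\gamma]_\beta\le1\}.$$
We show that $0<A_\beta<\infty$, and that $A_\beta=\beta^2/\{2(\beta+1)(2\beta+1)\}$ for $\beta\le1$. Define
$$d_n^*=(2L)^{\frac1{2\beta+1}}\left\{\frac{2\bar f\,\ln n}{(2\beta+1)A_\beta\,n}\right\}^{\frac\beta{2\beta+1}}.\tag{7}$$

**Assumption 1.** $Y_1,\dots,Y_n$ are i.i.d. Their law may depend on $n$, and it satisfies (1) with $d\ne0$. The densities $f$ are uniformly bounded, the functions $g$ are equicontinuous on $[0,1]$, $t$ stays in a compact subset of $(0,1)$, and $\rho\to\rho_0\in[-\infty,\infty]$.

**Assumption 2.** One of the following holds.

(i) $\liminf|d|>0$ and $\liminf\min(f_-,f_+)>0$.

(ii) $\liminf|d|>0$, $\min(f_-,f_+)=0$ for all $n$, and $[g]_\beta$ is bounded for some $\beta\in(0,1]$.

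(iii) $\liminf\min(f_-,f_+)>0$, and there are fixed $\beta\in(0,q]$ and $L>0$ such that $[g]_\beta\le L$ and $\liminf|d|/d_n^*>1$.

The estimator is the same in all three cases. A law that satisfies the assumptions of FH, with $t_0$ interior to $I_0$, falls under (i) or (ii). An interior point is also implicit in the first-order condition behind their Theorem 2. Case (i) further includes their simulation Models B and C, which their theory does not cover.

### 3.2 Accuracy of the Preliminary Steps

Define
$$\omega(h)=\sqrt{\frac{\ln n}{nh}}+\frac{\ln^2n}{nh},$$
and let $h_d$ solve $\omega(h_d)=|d|$. This is the scale at which the jump becomes visible to Step 1.

**Proposition 1.** *Under Assumptions 1–2, with probability tending to one,*
$$h_d/\sqrt M\le\hat h\le\sqrt M\,h_d\qquad\text{and}\qquad|\tilde t-t|\le3M\hat h.\tag{8}$$
*In cases (i) and (ii), (8) fails with probability $O(n^{-p})$ for every $p>0$.*

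**Proposition 2.** *Under Assumptions 1–2, there are $c>0$ and a deterministic sequence $\varepsilon_n\to0$ such that, outside an event of probability $O(e^{-cM})$, (8) implies*
$$[t-w,t+w]\subset\mathcal W,\qquad w\ge Mr,\qquad|\hat d-d|+\sup_{\mathcal W}|\hat g-g|\le\varepsilon_n|d|.\tag{9}$$
*In case (ii), $\varepsilon_n=O(M^{-1/2})$.*

### 3.3 Consistency and Its Exact Boundary

**Theorem 1.**

*(a) Under Assumptions 1–2, $\hat t-t\to0$ in probability. In cases (i) and (ii), $|\hat t-t|=O(\ln^3n/n)$ almost surely.*

*(b) Fix $\beta,L,\epsilon_0>0$ and $\lambda,t_*\in(0,1)$. Let $P_*$ be a law with a positive density $f_*$ on $[0,1]$ such that $[f_*]_\beta\le L$. Let $\mathcal F_n$ consist of the laws that agree with $P_*$ outside $[0,1]$ and satisfy (1) with*
$$[g]_\beta\le L,\qquad|t-t_*|\le\epsilon_0,\qquad\sup_{[0,1]}|f-f_*|\le\epsilon_0,\qquad d\ge\lambda d_n^*.$$
*Then, for every $\delta_n\to0$,*
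$$\inf_{\check t}\sup_{P\in\mathcal F_n}P(|\check t-t|>\delta_n)\to1,$$
*where the infimum is over all estimators.*

The estimators in (b) may use $\beta$, $L$ and $f_*$. Hence not knowing the smoothness costs nothing, even in the constant of the boundary.

### 3.4 Limit Distribution and Efficiency

For $0<|\rho|<\infty$, put $\nu_\pm=(e^{\pm\rho/2}-1)^{-2}$. Take a Poisson process with intensity $\nu_-$ on the negative half-line and $\nu_+$ on the positive half-line. Let $\Pi(u)$ be its number of points between $0$ and $u$, with a minus sign if $u<0$. Let $W$ be a two-sided standard Brownian motion and $\mathcal E$ a standard exponential variable. Define
$$Z_\rho(u)=e^{\rho\Pi(u)-(\nu_--\nu_+)u},\qquad Z_0(u)=e^{2W(u)-2|u|},\qquad Z_{\pm\infty}(u)=e^{\mp u}\mathbf 1\{\pm u>-\mathcal E\}.$$
These are the limiting likelihood ratios of the parametric problem in the unit $r$. Put
$$\xi_\rho=\frac{\int uZ_\rho(u)\,\mathrm du}{\int Z_\rho(u)\,\mathrm du},\qquad\mathcal V(\rho)=E\xi_\rho^2.$$

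**Theorem 2.** *Under Assumptions 1–2,*
$$\frac{\hat t-t}{r_n}\xrightarrow{d}\xi_{\rho_0},\qquad E\xi_{\rho_0}=0.$$
*Moreover, $P(t\in\hat I_a)\to1-a$, and $\hat I_a$ has length $O_p(r_n)$. In cases (i) and (ii), all moments of $(\hat t-t)/r_n$ converge to those of $\xi_{\rho_0}$.*

To state efficiency, let $P_{n,u}$ be the law obtained by replacing $t$ with $t+ru$ in (1), leaving everything else unchanged, and dividing by the total mass $1+dru$. In this family only the location is unknown. Define
$$\mathcal R_{n,U}(\check t)=\sup_{|u|\le U}E_{n,u}\min\left\{\Big(\frac{\check t-t-ru}r\Big)^2,\,4U^2\right\}.$$

**Theorem 3.** *Under Assumption 1 and Assumption 2(i) or 2(iii),*
$$\lim_{U\to\infty}\liminf_{n\to\infty}\inf_{\check t}\mathcal R_{n,U}(\check t)=\lim_{U\to\infty}\lim_{n\to\infty}\mathcal R_{n,U}(\hat t)=\mathcal V(\rho_0).$$
*In case (i), the same holds without truncation of the loss.*

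**Corollary 1.**

*(a) If $I_0$ and $T$ are fixed and Assumptions 1–2 hold, then*
$$n\Big\{\sqrt{f_X(t_0^-)}-\sqrt{f_X(t_0^+)}\Big\}^2(\hat t_P-t_0)\xrightarrow{d}\xi_{\rho_0},\tag{10}$$
*with convergence of all moments in cases (i) and (ii).*

*(b) Let $I_0$ move with $n$, with $\bar t/\underline t$ fixed and $\bar n_0=nP(X_1\in I_0)\to\infty$. Take $T(x)=\ln(x/\underline t)/\ln(\bar t/\underline t)$, and apply the estimator to the $n_0$ observations in $I_0$, with $n_0$ in place of $n$. Suppose that the conditional law of $Y_1$ given $X_1\in I_0$ satisfies Assumptions 1–2, with $\bar n_0$ in place of $n$ in (7). Then (10) holds, and $T^{-1}(\hat I_a)$ has limiting coverage $1-a$.*

**Remark 1.** The asymptotic variance in Theorem 2 of FH has order $b^{1/2}/n$, and their tuning conditions force $nb^{1/2}\to\infty$ at a polynomial rate. For the same laws, Corollary 1 gives
$$E(\hat t_P-t_0)^2\sim\frac{\mathcal V(\rho)}{n^2\big\{\sqrt{f_X(t_0^-)}-\sqrt{f_X(t_0^+)}\big\}^4}.$$
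This is smaller by a factor of order $nb^{1/2}$, and no bias correction is needed.

**Remark 2.** The constant also improves on parametric maximum likelihood. After rescaling, Rubin and Song (1995) give $\mathcal V(0)=\zeta(3)\approx1.202$, against $13/8$ for maximum likelihood. Likewise $\mathcal V(\pm\infty)=1$, against $2$; see Dachian (2010).

**Remark 3.** For a Lipschitz background, $d_n^*=(16L\bar f\ln n/n)^{1/3}$. For the smoothness $\beta=4$ assumed by FH, $d_n^*\asymp(\ln n/n)^{4/9}$. The factor $2L$ in (7) arises because the background can imitate a jump at a wrong place while it masks the jump at the right place.

**Remark 4.** FH ask whether the original or the transformed scale permits more precise estimation. For an efficient estimator the choice makes no first-order difference, because $T$ does not appear in (10). The transformation matters only through the assumptions, in particular through $L$ and $\bar f$ in (7).

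## 4 Conclusion

Over Hölder classes of densities that are positive at the jump, the splicing point can be located with parametric efficiency above $d_n^*$ and cannot be located consistently, in the worst case, below it. One estimator achieves this for every smoothness up to a chosen order. The critical case $|d|/d_n^*\to1$ is left open. Our results are asymptotic: $J$ and $M$ grow very slowly and were chosen for the proofs, and we make no claim about performance at moderate sample sizes.

## A Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the triple. Inequalities are asserted for all large $n$. Note that every power of $J$ is smaller in order than every positive power of $M$, and that $r\asymp1/(nd^2)\to0$.

### A.1 Proof of Proposition 1

We begin with two analytic lemmata.

**Lemma A1.** *Let $0<\beta\le q$. Then $0<A_\beta<\infty$. For each $\epsilon>0$, there are $R_1,R_2>0$, a kernel $K_1$ of order $q$ and a kernel $K_2$ of order $\lceil\beta\rceil$, both in $\mathcal K_n$ for all large $n$, such that*
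$$\sqrt{R_i}\,\Big\{D(K_i)-\frac i2R_i^\beta B_\beta(K_i)\Big\}>\sqrt{A_\beta}-\epsilon,\qquad i=1,2.\tag{A1}$$

*Proof.* A sufficiently dilated smooth step shows that $A_\beta<\infty$. Let $\Gamma_R=\{\gamma\in L^2[-R,R]:[\gamma]_\beta\le1\}$, a convex and symmetric set. Each member is a polynomial of degree at most $m$ plus a remainder whose derivatives up to order $m$ are bounded in terms of $R$. By equivalence of norms on polynomials and the Arzelà–Ascoli theorem, $L^2$-bounded subsets of $\Gamma_R$ are relatively compact in $C^m$. In particular, $\Gamma_R$ is closed.

Let $\gamma_R$ be the projection of $H$ on $\Gamma_R$, and put $k_R=(H-\gamma_R)\mathbf 1_{[-R,R]}\ne0$. Then $\int k_R\gamma\le\int k_R\gamma_R$ for all $\gamma\in\Gamma_R$. Since $\Gamma_R$ contains all polynomials of degree at most $m$, the kernel $k_R$ has order $m+1$, and
$$D(k_R)-B_\beta(k_R)=\int k_R(H-\gamma_R)=\|k_R\|^2.$$
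The numbers $\|k_R\|^2$ increase with $R$ and are at most $A_\beta$. A diagonal subsequence of $\gamma_R$ converges locally in $C^m$, so Fatou's lemma gives $\|k_R\|^2\uparrow A_\beta$. Hence $A_\beta>0$, and there is a kernel $k$ of order $m+1$ with $\|k\|=1$ and $D(k)-B_\beta(k)>\sqrt{A_\beta}-\epsilon$.

We next raise the order to $q$. Let $\varphi$ be a smooth probability density supported in $(0,1)$, and put
$$\varphi_{j,R}(x)=\frac{(-1)^j}{j!}R^{-j-1}\varphi^{(j)}(x/R).$$
This kernel has order $j$ and $j$th moment one. Also $D(\varphi_{j,R})=0$, $\|\varphi_{j,R}\|=O(R^{-j-1/2})$ and, for $j>m$, $B_\beta(\varphi_{j,R})=O(R^{\beta-j})$.

For $j=m+1,\dots,q-1$ in turn, subtract $\mu_j\varphi_{j,R}$ from the current kernel, where $\mu_j$ is its $j$th moment and $R$ is chosen large at each step. Each step leaves $D$ unchanged and changes the norm arbitrarily little. If $j>\beta$, it also changes $B_\beta$ arbitrarily little. The case $j=\beta$ can occur only at the first step. There, integration by parts gives $B_\beta(\varphi_{j,R})\le1/j!$, and $[x^j/j!]_\beta=1$ gives $|\mu_j|/j!\le B_\beta(k)$, so $B_\beta$ at most doubles. After normalization we obtain $k'$ of order $q$ with $\|k'\|=1$ and $D(k')-B_\beta(k')/2>\sqrt{A_\beta}-\epsilon$.

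Rescale $k'$ and $k$ to $[-1,1]$ by setting $K_1(x)=\sqrt{R_1}\,k'(R_1x)$ and $K_2(x)=\sqrt{R_2}\,k(R_2x)$. These satisfy (A1). Rational step functions of order $j$ are dense among kernels of order $j$ on $[-1,1]$: approximate by any rational step function, and remove its small rational moments with fixed rational step functions dual to $1,\dots,x^{j-1}$. Since $D$ and $B_\beta$ are $L^2$-continuous on kernels of order $m+1$ supported in $[-1,1]$, the strict inequalities survive approximation. ∎

**Lemma A2.** *Fix $\beta$. For all kernels $K$ of order $m+1$ on $[-1,1]$ with $\|K\|=1$, and all $\beta'\in[m+\alpha/2,\beta]$,*
$$B_\beta(K)\le C\qquad\text{and}\qquad|B_{\beta'}(K)-B_\beta(K)|\le C(\beta-\beta').$$

*Proof.* The first bound follows from Taylor's theorem. For the second, write $\int K\gamma=(-1)^m\int_{-1}^1K^{[m]}\gamma^{(m)}$, where the $m$-fold primitive $K^{[m]}$ has $L^1$ norm at most $C$. Let $a,a'\in[\alpha/2,\alpha]$, and let $[\phi]_a\le1$ on $[-1,1]$. Then $\tilde\phi(x)=\inf_{|z|\le1}\{\phi(z)+|x-z|^{a'}\}$ satisfies $[\tilde\phi]_{a'}\le1$ and
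$$0\le\phi-\tilde\phi\le\sup_{0\le z\le2}|z^a-z^{a'}|\le C|a-a'|.$$
Apply this to $\phi=\gamma^{(m)}$, with the exponents $\beta-m$ and $\beta'-m$ in both orders. ∎

#### A.1.1 Proof of Proposition 1

For every triple,
$$ES_\tau=\int K(u)g(y+hu)\,\mathrm du+d\int_{-\infty}^{(t-y)/h}K.\tag{A2}$$
The last term is at most $\sqrt2|d|$ in absolute value. It vanishes if $\int K=0$ and the window misses $t$. It equals $d\{D(K)+o(1)\}$ if $K$ is fixed and $y$ is the center nearest to $t$.

Let $v_\tau=EV_\tau\le C$. We use Bernstein's inequality in the following form: a sum of independent variables bounded by $B$, whose second moments add up to at most $s^2$, deviates from its mean by more than $s\sqrt{2x}+Bx$ with probability at most $2e^{-x}$. Apply it to $S_\tau$ and to $V_\tau$, using $K^4\le J^2K^2$. With probability at least $1-4e^{-x}$,
$$|S_\tau-ES_\tau|\le\sqrt{\frac{2v_\tau x}{nh}}+\frac{Jx}{nh},\qquad|\sqrt{V_\tau}-\sqrt{v_\tau}|\le2J\sqrt{\frac x{nh}}.\tag{A3}$$
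There are $O(J\ln n)$ scales, and at most $J^2/h$ triples of scale $h$.

**Cases (i) and (ii).** Here $h_d\asymp\ln^2n/n$. By Lemma A1, we can fix $K$ of order $q$ with $D(K)>0$ that eventually belongs to $\mathcal K_n$. Choose $C_1$ with $C_1|d|D(K)\ge2$. Apply (A3) with $x=(\ln n)^{3/2}$ to all triples with $h\le C_1\ln^2n/n$. Outside an event of probability $O(n^{-p})$ for every $p$, these triples satisfy, uniformly,
$$nh|S_\tau-ES_\tau|=o(\ln^2n),\qquad nh\,c_\tau\sim\ln^2n.$$
By (A2) and equicontinuity, the triple with kernel $K$, the largest such scale, and the center nearest to $t$ is an alarm. At these scales, a kernel of order $q$ whose window misses $t$ has $ES_\tau=o(1)$ and gives no alarm. Since $|ES_\tau|\le C$, every alarm has $h\ge c\ln^2n/n$. Thus $\hat h\asymp h_d$, and (3) gives $\hat\beta<0$. Therefore $|\tilde t-t|\le\hat h$, and (8) holds.

**Case (iii).** It suffices to consider subsequences along which $|d|/d_n^*\to\lambda\in(1,\infty]$. Let $h_*=(\ln n/n)^{1/(2\beta+1)}$. We have $\omega(h_*)\sim h_*^\beta\asymp d_n^*$, and $\omega(zh)\le z^{-1/2}\omega(h)$ for $z\ge1$. Hence
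$$h_d\le Ch_*,\qquad h_d^\beta\le C|d|.\tag{A4}$$
With probability $1-O(J^3e^{-\sqrt{\ln n}}\ln n)$, (A3) holds with $x=x_h$ for all triples, and we work on this event. Because $x_h\asymp\ln n$, it implies
$$|S_\tau-ES_\tau|\le c_\tau-\frac{c\,\omega(h)}J,\qquad c_\tau\le\Big(\sqrt{v_\tau}+\frac1J\Big)\sqrt{\frac{2x_h}{nh}}+\frac{2\ln^2n}{nh}\le C\omega(h).\tag{A5}$$

*No alarm occurs too early.* If $h\le h_d/\sqrt M$ and $K$ has order $q$, then (A2), Lemma A2 and (A4) give $|ES_\tau|\le C|d|$. On the other hand, $\omega(h)/J\ge M^{1/4}|d|/J$. By (A5), $\tau$ is not an alarm.

*The true location is visible.* We claim that there are $\eta>0$ and deterministic triples $\tau_i=(K_i,h_i,y_i)$, $i=1,2$, with the following properties. The kernels are fixed and have orders $q$ and $\lceil\beta\rceil$, the scales satisfy $h_i\asymp h_d$, and the centers are nearest to $t$. With probability tending to one, $\tau_1$ is an alarm and
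$$|S_{\tau_2}|-c_{\tau_2}\ge Lh_2^\beta\{B_\beta(K_2)+\eta\}.\tag{A6}$$

If $\lambda=\infty$, take $\tau_1=\tau_2$, with $K$ of order $q$, $D(K)>0$ and $h\sim C_1h_d$. Then $h^\beta=o(|d|)$ and $c_\tau\le C|d|/\sqrt{C_1}$. For large $C_1$,
$$|S_\tau|-c_\tau\ge|ES_\tau|-2c_\tau\ge|d|D(K)/2,$$
which proves the claim.

If $\lambda<\infty$, put $\sigma=\{|d|/(2L)\}^{1/\beta}$, so that $\sigma\asymp h_*\asymp h_d$. Apply Lemma A1 with $\epsilon<\sqrt{A_\beta}\,\{1-\lambda^{-1-1/(2\beta)}\}$, and take $h_i\sim R_i\sigma$. Since $Lh_i^\beta\sim|d|R_i^\beta/2$, (A1) and (A2) give
$$|ES_{\tau_i}|-(i-1)Lh_i^\beta B_\beta(K_i)\ge|d|R_i^{-1/2}(\sqrt{A_\beta}-\epsilon).$$
Here $v_{\tau_i}=\bar f+o(1)$ and $x_{h_i}\sim\ln n/(2\beta+1)$. By (A5) and (7),
$$c_{\tau_i}\le\{1+o(1)\}\,|d|R_i^{-1/2}\sqrt{A_\beta}\,\lambda^{-1-1/(2\beta)}.$$
The two right-hand sides differ by at least $c|d|$. Since $\operatorname{Var}(S_{\tau_i})\le C/(nh_i)=o(d^2)$ and $h_2^\beta\asymp|d|$, the claim follows from Chebyshev's inequality.

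We now have $h_d/\sqrt M\le\hat h\le Ch_d$. In particular, $h_1$ and $h_2$ lie in $[\hat h/M,M\hat h]$.

*The selection is correct.* Without a conflict, the window of the selected alarm meets that of $\tau_1$, which contains $t$. Hence $|\tilde t-t|\le3M\hat h$.

With a conflict, some alarm of scale $h\le M\hat h$ has a window that misses $t$. By (A2) and (A5), $Ch^\beta\ge c\,\omega(h)/J$, and so $h\ge ch_*/J^2$. Together with (A4), this gives
$$\ln(1/\hat h)=\frac{\ln n}{2\beta+1}+O(\ln\ln n),\qquad\hat\beta=\beta-\frac{1+o(1)}{\sqrt{\ln n}}.$$
Thus $\hat\beta>0$ and $\lceil\hat\beta\rceil=\lceil\beta\rceil$. By Lemma A2, the denominator in (4) equals $\{1+o(1)\}(h/\hat h)^\beta\{B_\beta(K)+1/J\}$, uniformly over the competing triples.

If the window misses $t$, the numerator is at most $|ES_\tau|\le Lh^\beta B_\beta(K)$, so (4) is at most $\{1+o(1)\}L\hat h^\beta$. By (A6), its value at $\tau_2$ is at least $(1+c)L\hat h^\beta$. The maximizing window therefore contains $t$, and $|\tilde t-t|\le M\hat h$. ∎

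### A.2 Proof of Proposition 2

Under (8), $w$ is one of $O(J\ln n)$ deterministic values in $[h_dM^{-3/2},h_dM^{-1/2}]$. Since $nh_dd^2\ge\ln n=M^4$, each of them satisfies $nwd^2\ge M^{5/2}$. This gives $w\ge Mr$.

Step 2 uses only bins within distance $8M^2w$ of $t$, and these lie in $[0,1]$. For each such width and bin, Bernstein's inequality gives
$$P\Big(\Big|\hat a_i-\frac1w\int_{C_i}f\Big|>\frac{|d|}{\sqrt M}\Big)\le2e^{-cnwd^2/M}\le2e^{-cM}.$$
There are $O(M^2J\ln n)$ pairs. With a smaller $c$, all these deviations are therefore at most $|d|/\sqrt M$ outside an event of probability $O(e^{-cM})$.

On any interval of length $(2q+2)w$, the function $g$ is within $\varepsilon_n'|d|$ of a polynomial of degree less than $q$, for a deterministic $\varepsilon'_n\to0$. In cases (i) and (ii) this follows from equicontinuity, and $\varepsilon_n'=O(n^{-c})$ in case (ii). In case (iii), Taylor's theorem and (A4) give $\varepsilon_n'=O(M^{-\beta/2})$. Put $\varepsilon_n''=\varepsilon_n'+M^{-1/2}$.

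The bin averages of $\mathbf 1\{y<t\}$ form a sequence $\dots,1,1,\theta,0,0,\dots$. Its $q$th difference vanishes unless one of the $q+1$ bins involved contains $t$. Its absolute value is $\theta$ when that bin comes first and $1-\theta$ when it comes last. The $q$th difference also annihilates the bin averages of polynomials of degree less than $q$.

Consequently, (5) is $O(\varepsilon''_n|d|)$ for blocks that miss $t$, and at least $|d|\{1/2-O(\varepsilon''_n)\}$ for some admissible block. Hence $t\in C_{\hat\imath}\cup\dots\cup C_{\hat\imath+q}$, and $[t-w,t+w]\subset\mathcal W$.

The bins that define $\hat g$ thus lie to the right of $t$, where $f=g$. A polynomial of degree less than $q$ is determined by its averages over $q$ adjacent bins, because zero averages would give it $q$ zeros. After rescaling by $w$, the map from these averages to the polynomial on $\mathcal W$ is a fixed linear map. Therefore $\sup_{\mathcal W}|\hat g-g|\le C\varepsilon''_n|d|$. On $C_{\hat\imath-1}$ we have $f=g+d$, so also $|\hat d-d|\le C\varepsilon_n''|d|$. ∎

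### A.3 Proof of Theorem 1

**Lemma A3.** *For each $\epsilon>0$ there are functions $\gamma$ and $\varsigma$, both equal to $H$ outside a bounded interval, such that $\gamma-1/2$ and $\varsigma-1/2$ are odd and*
$$\|H-\gamma\|^2\le A_\beta+\epsilon,\qquad[\gamma]_\beta\le1+\epsilon,\qquad[\varsigma]_\beta\le\epsilon.$$
*Moreover, $A_\beta=\beta^2/\{2(\beta+1)(2\beta+1)\}$ for $\beta\le1$.*

*Proof.* For $\varsigma$, dilate a symmetric smooth step. Next, take $\gamma_0$ with $[\gamma_0]_\beta\le1$ and $\|H-\gamma_0\|^2\le A_\beta+\epsilon$. By convexity we may replace it with $\{\gamma_0(x)+1-\gamma_0(-x)\}/2$, so that $\gamma_0-1/2$ is odd. Its $L^2$ norms on unit intervals are uniformly bounded. As in Lemma A1, its derivatives up to order $m$ are then bounded on $\mathbb R$.

Let $\chi$ be an even, smooth, compactly supported function with $0\le\chi\le1$ and $\chi=1$ near zero. Put $\chi_R=\chi(\cdot/R)$ and $\gamma=\gamma_0\chi_R+H(1-\chi_R)$. Leibniz's rule and the bound $[uv]_\alpha\le\|u\|_\infty[v]_\alpha+\|v\|_\infty[u]_\alpha$ give $[\gamma_0\chi_R]_\beta\le1+O(R^{-\alpha})$. The second summand is smooth, with seminorm $O(R^{-\beta})$. Since $H-\gamma=(H-\gamma_0)\chi_R$, any large $R$ will do.

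If $\beta\le1$, oddness forces $|\gamma_0(x)-1/2|\le(2|x|)^\beta/2$. The pointwise best function under this constraint is $1/2-\operatorname{sgn}(x)\min\{1,(2|x|)^\beta\}/2$, and its seminorm is one by concavity of $x^\beta$. Hence $A_\beta=\frac14\int_0^1(1-u^\beta)^2\,\mathrm du$, which is the stated value. ∎

#### A.3.1 Proof of Theorem 1

**Proof of (a).** Under (8), every point of $\mathcal W$ is within $8M\hat h$ of $t$. Thus
$$|\hat t-t|\le8M^{3/2}h_d\to0.\tag{A7}$$
In cases (i) and (ii), the bound is $O(\ln^3n/n)$, and the Borel–Cantelli lemma applies by Proposition 1.

**Proof of (b).** We build a smooth density with many steep ramps, any one of which can be exchanged for a jump.

*The background.* Fix $\lambda_1\in(\lambda,1)$, and let $\epsilon,\delta>0$ be small. The map $\vartheta(y)=t_*+\operatorname{sgn}(y-t_*)(|y-t_*|-\delta)_+$ is 1-Lipschitz. Define $\tilde f$ by $\tilde f^{(m)}=(1-\delta)f_*^{(m)}\circ\vartheta$, with the same lower derivatives as $f_*$ at $t_*$. Then add a constant so that $\int_0^1\tilde f=\int_0^1f_*$. We have $[\tilde f]_\beta\le(1-\delta)L$, the derivative $\tilde f^{(m)}$ is constant on $[t_*-\delta,t_*+\delta]$, and $\tilde f\to f_*$ uniformly as $\delta\to0$.

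*The alternatives.* Take $\gamma$ and $\varsigma$ from Lemma A3. The functions $\phi=\gamma-\varsigma$ and $\psi=H-\gamma$ have integral zero and are supported in some $[-R,R]$. Let $d$ be $\lambda_1$ times the value of (7) at $\bar f=f_*(t_*)$, and define $h$ by $2Lh^\beta=(1+4\epsilon)d$.

Choose $R'>2R$ with $(R'-2R)^\alpha\ge2\|\phi^{(m)}\|_\infty$. Place points $t_1,\dots,t_Q$ with spacing $R'h$ throughout $[t_*-\delta/2,t_*+\delta/2]$. Then $\ln Q\sim\ln n/(2\beta+1)$. Write $\phi_j=\phi\{(\cdot-t_j)/h\}$, and similarly $\psi_j$ and $\varsigma_j$. Set
$$f_0=\tilde f+\frac d2\sum_{i=1}^Q\phi_i,\qquad f_j=f_0+d\psi_j.$$
Together with $P_*$ outside $[0,1]$, these define probability laws $P_0,\dots,P_Q$. For $j\ge1$, we have $f_j=g_j+d\,\mathbf 1\{\cdot<t_j\}$, where
$$g_j=\tilde f+e_j,\qquad e_j=\frac d2\Big(\sum_{i\ne j}\phi_i-\phi_j\Big)-d\varsigma_j.$$
By the choice of $R'$,
$$[e_j]_\beta\le\frac{d(1+2\epsilon)}{2h^\beta}+\frac{d\epsilon}{h^\beta}=L,\qquad\|e_j^{(m)}\|_\infty=O(h^\alpha).$$

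To see that $[g_j]_\beta\le L$, consider a pair of points. If both lie in $[t_*-\delta,t_*+\delta]$, only $e_j$ contributes. If they are at least $\delta/4$ apart, the Hölder quotient is at most $(1-\delta)L+o(1)$. In the remaining case, $e_j$ is constant between them. For small $\delta$, the other conditions defining $\mathcal F_n$ also hold, because $\lambda_1>\lambda$. Hence $P_1,\dots,P_Q\in\mathcal F_n$.

*The likelihood ratios.* Let $\Lambda_j$ be the likelihood ratio of the sample under $P_j$ relative to $P_0$. Under $P_j$, the variable $\ln\Lambda_j$ has variance $O(nd^2h)=O(\ln n)$ and mean
$$\{1+o(1)\}\frac{nd^2h\|\psi\|^2}{2\tilde f(t_j)}\le\{1+o(1)\}\,\lambda_1^{2+1/\beta}(1+4\epsilon)^{1/\beta}\,\frac{A_\beta+\epsilon}{A_\beta}\,\frac{f_*(t_*)}{\tilde f(t_j)}\,\ln Q.$$
Fix $\epsilon$ and $\delta$ so small that this is at most $(1-2\eta)\ln Q$ for some $\eta>0$. Chebyshev's inequality then gives $p_n=\max_jP_j(\Lambda_j>Q^{1-\eta})\to0$.

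Fix an integer $k$, and form $k$ blocks of $Q'=\lfloor Q/k\rfloor$ consecutive indices. Let $\bar\Lambda$ be the average of $\Lambda_j$ over one block. Under $P_0$, condition on which cell $[t_j-Rh,t_j+Rh]$, if any, contains each observation. The $\Lambda_j$ are then independent, and each has conditional mean one because $\int\psi=0$. Split each $\Lambda_j$ according to whether it exceeds $Q^{1-\eta}$. Bounding the lower parts by their conditional variances and the upper parts by their means gives
$$E_0|\bar\Lambda-1|\le(Q^{1-\eta}/Q')^{1/2}+2p_n\to0.\tag{A8}$$

Each block spans an interval whose length stays away from zero. An estimator can therefore lie within $\delta_n$ of at most two of these intervals. For some block, the $P_0$-probability that it does so is at most $2/k$. By (A8), the average of $P_j(|\check t-t_j|\le\delta_n)$ over that block is at most $2/k+o(1)$, uniformly in $\check t$. Since $k$ is arbitrary, (b) follows. ∎

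### A.4 Proof of Theorem 2

Choose a fixed $\delta_0>0$ such that $[t-\delta_0,t+\delta_0]$ lies in $[0,1]$ and has probability at most $1/2$. For $|ru|\le\delta_0$, put
$$G_n(u)=N(t+ru)-N(t)-n\int_t^{t+ru}f.$$
For finite $\rho\ne0$, let
$$\kappa_\pm=\nu_\pm(e^{\pm\rho}-1\mp\rho),$$
and let $\kappa(u)$ be $\kappa_+$ for $u>0$ and $\kappa_-$ for $u<0$. We have $\nu_\pm=nrf_\pm$. Also $\kappa_\pm\ge1$, because $e^x-1-x-(e^{x/2}-1)^2=2(e^{x/2}-1-x/2)\ge0$. As $\rho\to0$, $\kappa_\pm\to2$ and $\rho^2\nu_\pm\to4$.

**Lemma A4.** *In cases (i) and (iii), $\rho G_n(u)-\kappa(u)|u|$ converges weakly to $\ln Z_{\rho_0}(u)$ in the Skorokhod topology on compact intervals. Moreover, every moment of*
$$\Xi_n=\sup_{|ru|\le\delta_0}\{|\rho G_n(u)|-|u|/4\}$$
*is bounded in $n$. In case (ii), the moment bound holds with $\rho$ replaced by $1$.*

*Proof.* The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). The observations in $[t-Ur,t+Ur]$ can thus be coupled with a Poisson process of intensity $nf$, with failure probability $O(r)$. In the variable $u$, this intensity is $\nu_\pm\{1+o(1)\}$, uniformly on each side.

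If $\rho_0\ne0$, the convergence follows from the identity $\ln Z_\rho(u)=\rho\{\Pi(u)-E\Pi(u)\}-\kappa(u)|u|$. If $\rho_0=0$, it follows from the functional central limit theorem for the Poisson process.

For $u\ge0$, let $F(u)=P(t<Y_1\le t+ru)\le1/2$. The process $G_n(u)/\{1-F(u)\}$ is a martingale, $\rho^2nF(u)\le Cu$, and $|\rho|\le C$. The same holds to the left of $t$. For $p\ge2$ and $U\ge1$, the inequalities of Doob and Rosenthal give
$$E\sup_{|u|\le U}|\rho G_n(u)|^p\le C_pU^{p/2},$$
with suprema restricted to $|ru|\le\delta_0$. Hence, for $x\ge1$,
$$P(\Xi_n>x)\le\sum_{j\ge0}P\Big(\sup_{|u|\le2^jx}|\rho G_n(u)|>2^jx/8\Big)\le C_px^{-p/2}.$$
In case (ii), $nr\asymp1$, and the same argument applies with $1$ in place of $\rho$. ∎

The next lemma is a form of Pitman's (1939) invariance argument.

**Lemma A5.** *Let $\pi=Z_\rho/\int Z_\rho$. Then $\int_{-\infty}^0\pi$ is uniform on $(0,1)$. If $\xi_\rho$ is integrable, then $E\xi_\rho=0$.*

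*Proof.* For $\rho=\infty$, the two variables are $1-e^{-\mathcal E}$ and $1-\mathcal E$. The case $\rho=-\infty$ is symmetric.

For finite $\rho$, $Z_\rho(v)$ is the likelihood ratio for moving the change point from $0$ to $v$. This is the Poisson likelihood formula if $\rho\ne0$, and the Cameron–Martin formula if $\rho=0$. Under the tilted law, $\pi(\cdot+v)$ has the original law of $\pi$. Since $Z_\rho(v)\pi(0)=\pi(v)$, every nonnegative functional $\Phi$ satisfies
$$E\{\Phi(\pi)\pi(-v)\}=E\{\Phi(\pi(\cdot+v))\pi(v)\}.$$
Integration over $v$ yields
$$E\Phi(\pi)=E\int\Phi(\pi(\cdot+v))\pi(v)\,\mathrm dv,$$
and this extends to integrable $\Phi$. For $\Phi(\pi)=\mathbf 1\{\int_{-\infty}^0\pi\le a\}$, the inner integral is $a$. For $\Phi(\pi)=\int u\pi(u)\,\mathrm du$, it is zero. ∎

#### A.4.1 Proof of Theorem 2

Work on the event where (8) and (9) hold, and put
$$\hat Z_n(u)=\exp\{\hat\ell(t+ru)-\hat\ell(t)\}\,\mathbf 1\{t+ru\in\mathcal W\}.$$
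Its support contains $[-M,M]$. All $o(1)$ terms below are uniform in $u$ and bounded by deterministic null sequences.

**Cases (i) and (iii).** The truncations at $1/J$ are inactive, so $\hat d=\hat f_--\hat f_+$. By (9) and equicontinuity, $\hat f_\pm/f_\pm\to1$ and $\hat d/d\to1$. The formula $\rho=d\int_0^1(f_++zd)^{-1}\mathrm dz$ then shows that $\hat\rho/\rho\to1$ and $|\rho|\asymp|d|$. From (6), on the support of $\hat Z_n$,
$$\ln\hat Z_n(u)=\hat\rho G_n(u)+n\int_t^{t+ru}\big[\hat\rho\{f(y)-\hat g(y)+\hat g(y_0)\}-\hat d\,\big]\,\mathrm dy.$$
Up to $O(\varepsilon_nd^2)$, the integrand equals $-\hat f_+(e^{\hat\rho}-1-\hat\rho)$ for $y>t$, and $\hat f_-(e^{-\hat\rho}-1+\hat\rho)$ for $y<t$. Since $nrd^2\asymp1$,
$$\ln\hat Z_n(u)=\{1+o(1)\}\rho G_n(u)-\{\kappa(u)+o(1)\}|u|.\tag{A9}$$
By Lemma A4, $\hat Z_n$ converges weakly to $Z_{\rho_0}$ on compact intervals. Because $1\le\kappa_\pm\le C$, (A9) also gives $\hat Z_n(u)\le e^{2\Xi_n-|u|/2}$ and $\int_0^1\hat Z_n\ge ce^{-2\Xi_n}$.

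**Case (ii).** Suppose that $f_+=0$; the case $f_-=0$ is its mirror image. Then $nrd=1$. Proposition 2 gives $\hat f_+=1/J$, $\hat\rho\sim\ln J$ and $\hat\rho\sup_{\mathcal W}|\hat g-\hat g(y_0)|\to0$. Therefore
$$\ln\hat Z_n(u)=\hat\rho\{N(t+ru)-N(t)\}-\{1+o(1)\}u.$$
The expected number of observations in $(t,t+h_d]$ is $O(nh_d^{1+\beta})=O(n^{-c})$. We may thus assume that $\mathcal W$ contains no observation to the right of $t$.

The distance from $t$ to the nearest observation on its left, divided by $r$, converges in law to $\mathcal E$. Since $\hat\rho\to\infty$, it follows that $\hat Z_n$ converges weakly to $Z_\infty$ in $L^1$ on compact intervals. For $u<0$, we have $N(t)-N(t+ru)\ge\max\{0,|u|/2-\Xi_n\}$. Using $\hat\rho\ge4$, we obtain $\hat Z_n(u)\le e^{4\Xi_n-|u|/2}$ for all $u$, and $\int_0^1\hat Z_n\ge c$.

**Limit law and coverage.** In every case, the exponential envelope and the tightness of $\Xi_n$ extend the convergence to
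$$\Big(\int\hat Z_n,\ \int_{-\infty}^0\hat Z_n,\ \int u\hat Z_n\Big)\xrightarrow{d}\Big(\int Z_{\rho_0},\ \int_{-\infty}^0Z_{\rho_0},\ \int uZ_{\rho_0}\Big).$$
The ratio of the third coordinate to the first is $(\hat t-t)/r$, which gives the limit law. The event $t\in\hat I_a$ says that the ratio of the second coordinate to the first lies in $[a/2,1-a/2]$. Its probability tends to $1-a$ by Lemma A5. In every case we also have
$$\frac{\hat Z_n(u)}{\int\hat Z_n}\le Ce^{4\Xi_n-|u|/2},\tag{A10}$$
so $\hat I_a$ has length $O_p(r)$.

**Moments.** Splitting the integral at $|u|=16\Xi_n$ and using (A10) gives $|\hat t-t|/r\le C(1+\Xi_n)$. By Fatou's lemma, $\xi_{\rho_0}$ has all moments, and Lemma A5 gives $E\xi_{\rho_0}=0$.

In cases (i) and (ii), $r\asymp1/n$. The event on which (8) holds but one of the later requirements fails has probability $O(e^{-cM})$. On it, (A7) gives $|\hat t-t|/r\le C\ln^3n$. The event on which (8) fails has probability $O(n^{-p})$ for every $p$, and on it $|\hat t-t|/r\le Cn$. All moments of $(\hat t-t)/r$ are therefore bounded, and hence they converge. ∎

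### A.5 Proof of Theorem 3

Let $u_n$ be a bounded sequence. The laws $P_{n,u_n}$ satisfy Assumptions 1–2 with the same $\rho_0$ and an asymptotically equivalent $r$. In case (iii) this requires a slightly larger $L$, which the strict inequality in that assumption permits. By Theorem 2,
$$\mathcal R_{n,U}(\hat t)\to E\min\{\xi_{\rho_0}^2,4U^2\},$$
and the right-hand side tends to $\mathcal V(\rho_0)$ as $U\to\infty$. In case (i), convergence of moments gives the same conclusion without truncation.

For the lower bound, project $\check t$ onto $[t-Ur,t+Ur]$. This does not increase the loss, and it makes the truncation inactive. Hence $\mathcal R_{n,U}(\check t)$ is at least the quadratic Bayes risk under the uniform prior on $[-U,U]$.

Fix $u$. Let $t_u=t+ru$ and $d_u=d/(1+dru)$, and let $f_u$ be the density of $P_{n,u}$. The sample log-likelihood ratio of $P_{n,u+z}$ to $P_{n,u}$ is
$$\int_{t_u}^{t_u+rz}\varrho(y)\,\mathrm dN(y)-n\ln(1+d_urz),\qquad\varrho(y)=\ln\{1+d/g(y)\}.$$
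Uniformly for bounded $z$, we have $\varrho(y)=\rho\{1+o(1)\}$ and $n\ln(1+d_urz)=nd_urz+O(r)$. Up to $o(1)$, the mean of the log-likelihood ratio is therefore
$$n\int_{t_u}^{t_u+rz}(\varrho f_u-d_u)=-\{\kappa(z)+o(1)\}|z|,$$
by the calculation that gave (A9).

The centered part differs from $\rho G_n(z)$, formed under $P_{n,u}$, by a process of variance $o(1)$. After the Poisson coupling of Lemma A4, this difference is a martingale on each side of zero, so it is uniformly $o_p(1)$ by Doob's inequality. The likelihood ratio process thus converges to $Z_{\rho_0}$ on compact intervals. Under $P_{n,u}$, the error of the posterior mean of $u$ consequently converges in law to
$$\xi^{u,U}=\int_{-U-u}^{U-u}zZ_{\rho_0}(z)\,\mathrm dz\Big/\int_{-U-u}^{U-u}Z_{\rho_0}(z)\,\mathrm dz.$$
By Fatou's lemma, the limit inferior of the Bayes risk is at least $\frac12\int_{-1}^1E(\xi^{Us,U})^2\,\mathrm ds$. For $|s|<1$, $\xi^{Us,U}\to\xi_{\rho_0}$ almost surely as $U\to\infty$. A second application of Fatou's lemma gives the bound $\mathcal V(\rho_0)$. ∎

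### A.6 Proof of Corollary 1

In both parts, consistency and the mean value theorem give $\hat t_P-t_0=\{1+o_p(1)\}(\hat t-t)/T'(t_0)$.

In (a), $f_\pm=f_X(t_0^\pm)/T'(t_0)$, so (10) follows from Theorem 2. The moments converge because $T^{-1}$ is Lipschitz on $[0,1]$.

In (b), $n_0/\bar n_0\to1$ in probability. Given $n_0$, the retained observations are i.i.d. with $f_\pm=f_X(t_0^\pm)/\{T'(t_0)P(X_1\in I_0)\}$. Theorem 2 applies along every deterministic sequence of sample sizes equivalent to $\bar n_0$, and hence it applies after averaging over $n_0$. Substituting $f_\pm$ into (2) gives (10). Coverage is preserved because $T$ is increasing. ∎
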